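\documentclass{article}
\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\K}{\mathcal{K}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\F}{\mathbb{F}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\begin{document}
\title{Probabilistic Group Testing with Fewer Tests than Items}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In probabilistic nonadaptive group testing (PGT), each of $n$ items is defective independently with probability $p$, and the defectives must be identified from pooled tests fixed in advance. For $p=\lambda/\log n$ the number of tests required is known to be $\min(1,\lambda/\log^2 2)\,n+o(n)$. This does not say when individual testing is exactly optimal, or how much pooling can save when $\lambda\ge\log^2 2$. We answer both questions with sharp constants. The smallest error probability achievable with fewer than $n$ tests is $(0.305\ldots+o(1))\,p^{-1}\exp(-(\log^2 2)/p)$. For $\lambda>\log^2 2$ and a fixed error probability $\delta$, the largest number of tests that can be saved is $(1.204\ldots+o(1))\log\frac{1}{1-\delta}\cdot n^{(\log^2 2)/\lambda}$. Both results come from one formula for the optimal success probability, which covers every saving from a single test to a constant fraction of the tests.
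\end{abstract}

\section{Introduction}

Group testing asks us to find a set $\K$ of defective items among $n$ items. A test is a set of items, and it is positive if and only if it contains a member of $\K$. We study nonadaptive testing, where the $T$ tests are the rows of a matrix $M\in\{0,1\}^{T\times n}$ chosen before any result is seen. In \emph{probabilistic group testing} (PGT) the set $\K$ is random, and a decoder succeeds if it outputs exactly $\K$.

Individual testing uses $n$ tests and never errs. We say that a design with $T=n-s$ tests \emph{saves} $s$ tests. This paper determines how much success probability must be given up to save $s$ tests. Our main interest is in $s=o(n)$, and especially in $s=1$, which marks the point where individual testing stops being optimal.

\subsection{Related Work}

Flodin and Mazumdar \cite{FM} set out to locate this point, working with defective probability $p=\lambda/\log n$. They showed that, to first order, $\min(1,\lambda/\log^2 2)\,n$ tests suffice and $\lambda n/(\lambda+\log^2 2)$ are necessary, and they conjectured that the upper bound is tight. Bay, Price and Scarlett \cite{BPS} proved this in parallel work, extending the threshold of Coja-Oghlan et al.\ \cite{CGHL} from the sparse regime. To our knowledge theirs is the best previous result for $p=\lambda/\log n$. Their lower bound requires $T\le(1-\epsilon)n$, so for $\lambda\ge\log^2 2$ it says only that the saving is $o(n)$.

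For constant $p$, Aldridge \cite{Ald}, following Agarwal et al.\ \cite{AJM}, gave a bound that applies to every $T<n$. In the notation below, it says that the error probability is at least $pe^{-L}$ when $p\le1/2$. He remarked that it is unlikely to be tight. We show that as $p\to0$ the true minimum is larger by a factor of $(1+o(1))(\log^2 2)/p^2$. The zero-error analogue of this question is the Erd\H{o}s--Frankl--F\"uredi problem on cover-free families; see \cite{HL} for recent progress.

Several ideas that we use come from earlier work. M\'ezard and Toninelli \cite{MT}, for two-stage testing, and Aldridge \cite{Ald} bound the probability that an item is totally disguised by a correlation inequality, and then average over items. Removing singleton tests, very large tests and items that lie in many tests is part of the arguments in \cite{Ald,CGHL,BPS,FM}. Regular designs without $4$-cycles make the correlation bound tight \cite{MT}. Our designs of this kind are a modification of the construction of Kautz and Singleton \cite{KS}, and we decode them with the DD algorithm of \cite{ABJ}.

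\subsection{Priors for PGT}

Under the \emph{i.i.d.\ prior} each item is defective independently with probability $p$. Under the \emph{combinatorial prior} $\K$ is a uniformly random set of $k$ items. We use the i.i.d.\ prior except in Section~\ref{sec:comb}. There we show that the two priors allow asymptotically the same saving at any fixed error probability, but have different crossover points.

\subsection{Notation and Main Result}

We use the following notation.
\begin{itemize}
\item $\log$ is the natural logarithm, $q=1-p$, and $h=-\log q$.
\item $r=(\log 2)/h$, so that $q^r=1/2$, and $\rho=\lceil r\rceil$.
\item $a(x)=-\log(1-q^{x-1})$ for real $x>1$, and $L=\max_{x=2,3,\ldots}x\,a(x)$.
\item A set of items is \emph{hit} if it contains a defective, and \emph{missed} otherwise. A family of sets is \emph{nearly hit} if at most $\sqrt r$ of its sets are missed.
\item $D_i$ is the event that item $i$ is \emph{totally disguised}: $t\setminus\{i\}$ is hit for every test $t\ni i$. It is independent of the status of $i$.
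\item $P^*(n,T,p)$ is the largest success probability of any design and decoder with $T$ tests. $T^*(n,p,\delta)$ is the least $T$ with $P^*(n,T,p)\ge1-\delta$.
\item $C_0=\frac12(\log^2 2)\,e^{(\log^2 2)/2}=0.305\ldots$, and $\delta_0=C_0\,p^{-1}e^{-(\log^2 2)/p}$.
\end{itemize}
Asymptotic notation refers to $p\to0$, and $p$ is assumed to be sufficiently small.

\begin{theorem}\label{thm:main}
Fix $\alpha\in(0,1)$, and let $p\to0$ with $np^3\to\infty$. Uniformly for integers $1\le s\le(1-\alpha)n$,
\begin{equation}\label{eq:main}
-\log P^*(n,n-s,p)=(1+o(1))\Lambda,\qquad\text{where}\quad
\Lambda=\min_{r^2\le m\le n} mp\,e^{-L(1-s/m)}.
\end{equation}
Explicitly,
\begin{equation}\label{eq:cases}
\Lambda=(1+o(1))\cdot
\begin{cases}
\delta_0\,e^{ps} & \text{if } 1\le s\le 1/p,\\
e\,\delta_0\,ps & \text{if } 1/p\le s\le n/L,\\
np\,e^{-L(1-s/n)} & \text{if } n/L\le s\le(1-\alpha)n.
\end{cases}
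\end{equation}
\end{theorem}

The real parameter $m$ is the number of items that our design pools; the others are tested individually. In the first range it pools about $r^2$ items, in the second about $Ls$ items, and in the third almost all items. For $p=\lambda/\log n$ we obtain the following.

\begin{corollary}\label{cor:main}
Fix $\lambda>0$ and $\delta\in(0,1)$. Let $p=\lambda/\log n$ and $\ell=\log\frac1{1-\delta}$.
\begin{enumerate}
\item[(a)] The smallest error probability achievable with fewer than $n$ tests is
\[
(1+o(1))\,\frac{C_0}{\lambda}\,n^{-(\log^2 2)/\lambda}\log n .
\]
\item[(b)] If $\lambda>\log^2 2$, then $\displaystyle T^*(n,p,\delta)=n-(1+o(1))\frac{\ell}{eC_0}\,n^{(\log^2 2)/\lambda}$.
\item[(c)] If $\lambda\le\log^2 2$, then $T^*(n,p,\delta)=\frac nL\bigl(\log(np/\ell)+o(1)\bigr)$. In particular, at $\lambda=\log^2 2$ the optimal saving is $(1+o(1))\,n\log\log n/\log n$.
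\end{enumerate}
\end{corollary}

\section{Upper Bound with Affine Plane Designs}

We split the pooled items into blocks of $\Theta(r^2)$ items. Within a block, items are points of an affine plane and tests are lines. The number of tests need not be a multiple of the size of a parallel class, so we remove a few incidences at random to put every item in the same number of tests.

\subsection{Preliminaries}

The DD decoder calls an item \emph{possible} if it is in no negative test. It outputs those items that are the only possible item of some test. It never outputs a nondefective. So it fails exactly when some defective has another possible item in each of its tests, which is an increasing event.

The first lemma is a slightly more precise form of a calculation in \cite{MT,CGHL,BPS}.

\begin{lemma}\label{lem:L}
We have $L=(r+1)\log2+o(1)$, and $xa(x)=L+o(1)$ for real $x=r+O(1)$. For each fixed $\gamma>0$ there is $c_\gamma\in(0,1/2)$ such that $xa(x)\le(1-c_\gamma)L$ for all integers $x\ge2$ with $|x-1-r|>\gamma r$.
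\end{lemma}
\begin{proof}
Put $z=h(x-1)$ and $\varphi(z)=-z\log(1-e^{-z})$, so that $xa(x)=\varphi(z)/h+a(x)$. The smooth function $\varphi$ tends to $0$ at $0$ and at $\infty$, and has its unique maximum $\log^2 2$ at $z=\log2$. If $x=r+O(1)$, then $\varphi(z)=\log^2 2-O(h^2)$, and so $xa(x)=(r+1)\log2+o(1)$. Since $a(x)\le\log(1/p)=o(r)$ for $x\ge2$, the last claim follows. The maximizer is therefore $(1+o(1))r$, and there $xa(x)\le r\log2+\log2+o(1)$.
\end{proof}

As $1/h=1/p-1/2+o(1)$, the lemma gives $pr^2e^{-L}=(1+o(1))\delta_0$ and $L/r^2=(1+o(1))p$. The minimum in \eqref{eq:main} is attained at
\begin{equation}\label{eq:mstar}
m_*=\min\bigl(n,\max(r^2,Ls)\bigr),
\end{equation}
and \eqref{eq:cases} follows.

The next lemma will show that two items are rarely disguised together. We use it in both bounds.

\begin{lemma}\label{lem:pair}
Fix $\beta>0$. Let each of $\cA$ and $\cC$ be a family of between $\beta r$ and $2r$ pairwise disjoint sets, with sizes in $[r/2,2r]$. Suppose $|A\cap C|\le r/4$ for all $A\in\cA$ and $C\in\cC$. Then
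\[
\Pr[\cA\text{ and }\cC\text{ are both nearly hit}]\le e^{-\Omega(r)}\prod_{A\in\cA}(1-q^{|A|}),
\]
where the implied constant depends only on $\beta$.
\end{lemma}
\begin{proof}
Each family has $e^{o(r)}$ subfamilies of size at most $\sqrt r$, and $1-q^{|A|}\ge1-2^{-1/2}$. So $\cA$ is nearly hit with probability at most $e^{o(r)}\prod_A(1-q^{|A|})$.

Now condition on exactly which sets of $\cA$ are hit. We can couple so that $\K\subseteq\K'\cup\{v_A:A\in\cA\}$, where $\K'$ has the unconditioned law, $v_A$ is uniform in $A$, and all of these are independent. Indeed, if $A$ is hit, scan it in uniformly random order and let $v_A$ be the first defective. The later items are still i.i.d.; let $\K'$ agree with $\K$ on them, and sample it afresh on the rest of $A$. If $A$ is missed, sample $v_A$ and $\K'\cap A$ afresh. Elsewhere let $\K'$ agree with $\K$.

Since $1-y\ge4^{-y}$ on $[0,1/2]$ and $\sum_A|A\cap C|/|A|\le4$, the enlarged set avoids a given $C\in\cC$ with probability
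\[
q^{|C|}\prod_{A\in\cA}\Bigl(1-\frac{|A\cap C|}{|A|}\Bigr)\ge4^{-5}.
\]
View the sets of $\cC$ as bins, with one extra bin for everything else. Each $v_A$ is a ball. Each item is also a ball, which goes to the extra bin unless the item is in $\K'$. When independent balls with arbitrary distributions are thrown into bins, the occupancy numbers are negatively associated \cite{DR}. In particular, the probability that given bins are all occupied is at most the product of the individual probabilities. Hence $\cC$ is nearly hit with conditional probability at most $e^{o(r)}(1-4^{-5})^{\beta r-\sqrt r}=e^{-\Omega(r)}$.
\end{proof}

\subsection{Constructing One Block}

\begin{lemma}\label{lem:block}
Fix $\beta\in(0,1)$. Let $Q\in[\rho,3\rho]$ be prime, let $m_0=\rho Q$, and let $T_0$ be an integer with $\beta m_0\le T_0<m_0$. There is a design with $m_0$ items and $T_0$ tests on which DD fails with probability at most $(1+o(1))\,m_0p\,e^{-LT_0/m_0}$.
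\end{lemma}
\begin{proof}
Put $w=LT_0/m_0$. Write $T_0=(d+\phi)Q$ with $d$ an integer and $0\le\phi<1$. Then $d=\Theta(r)$, $d<Q$, and $w=d\log2+O(1)$.

\emph{The design.} The items are the points $(x,y)\in X\times\F_Q$, where $X\subseteq\F_Q$ has $\rho$ elements. Take all lines with slopes $1,\ldots,d$, and the horizontal lines with heights in a set $Y\subset\F_Q$ of size $\phi Q$. These are $T_0$ lines with $\rho$ items each. Call an item \emph{marked} if its height is in $Y$. We choose $Y$ so that each sloped line has $\phi\rho+O(r^{2/3})$ marked items. The items of such a line have distinct heights, so a random $Y$ works, by Hoeffding's inequality for sampling without replacement and a union bound over $O(r^2)$ lines.

Each marked item lies on $d+1$ of our lines. Remove it from one of them, chosen uniformly and independently, and use the resulting sets as tests. Every item is now in exactly $d$ tests, and two tests share at most one item. Each line loses a binomial number of items with mean $O(1)$. So with probability $1-o(1)$ all tests have at least $\rho-\sqrt r$ items.

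\emph{Disguised items.} Fix an item $i$ and its $d$ lines. If one of these lines has $\nu$ other marked items, then the probability, over both the design and $\K$, that it retains no other defective is
\[
q^{\rho-1-\nu}\Bigl(q+\frac p{d+1}\Bigr)^{\nu}=q^{\rho-1-\nu/(d+1)+O(p)}.
\]
Let $\bar x=\rho(1-\phi/(d+1))=r+O(1)$. The last exponent is $\bar x-1+o(1)$ for a sloped line. It is $\bar x-1+O(1)$ for a horizontal line, of which there is at most one. These events are independent for the $d$ lines, and $a'(x)=O(1/r)$ for $x=r+O(1)$. So the average of $\Pr[D_i]$ over the design is $\exp(-d\,a(\bar x)+o(1))$. Moreover,
\[
\frac d{\bar x}=\frac1\rho\Bigl(d+\phi-\frac{\phi(1-\phi)}{d+1-\phi}\Bigr)=\frac{T_0}{m_0}+O(r^{-2}),
\]
so Lemma~\ref{lem:L} gives $d\,a(\bar x)=w+o(1)$. We can therefore fix a design with all test sizes in $[\rho-\sqrt r,\rho]$ and
\begin{equation}\label{eq:sumD}
\sum_i\Pr[D_i]\le(1+o(1))\,m_0e^{-w}.
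\end{equation}

\emph{Decoding.} Suppose DD fails to output a defective $i$ that is not totally disguised. Each test in which $i$ is the only defective contains a possible nondefective, and such an item is totally disguised. Different tests give different items. If there is one such test, take $i$ and the item it gives. Otherwise take two of the items given. In both cases we have distinct items $j,j'$ for which
\[
\cA=\{t\setminus\{j\}:j\in t\}\quad\text{and}\quad
\cC=\{t\setminus\{j'\}:j'\in t,\ j\notin t\}
\]
are nearly hit. Lemma~\ref{lem:pair} applies, and $\prod_{A}(1-q^{|A|})\le2^{-d}=O(e^{-w})$. So such a pair exists with probability at most $m_0^2e^{-w-\Omega(r)}=o(m_0pe^{-w})$. By \eqref{eq:sumD}, a totally disguised defective exists with probability at most $(1+o(1))m_0pe^{-w}$.
\end{proof}

\subsection{Combining Together}

\begin{theorem}\label{thm:ub}
Under the assumptions of Theorem~\ref{thm:main}, there is a design with at most $n-s$ tests on which DD succeeds with probability at least $\exp(-(1+o(1))\Lambda)$.
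\end{theorem}
\begin{proof}
We choose a number of blocks $b$ and a prime $Q\in[\rho,3\rho]$ so that $m=b\rho Q$ satisfies
\begin{equation}\label{eq:round}
m\le n,\qquad m=(1+o(1))m_*,\qquad Ls/m=Ls/m_*+o(1).
\end{equation}
If $m_*\le n/2$, take $b=\lfloor m_*/r^2\rfloor$, and let $Q$ be the least prime that is at least $m_*/(br)$. The latter number is in $[r,2r)$. The prime number theorem gives $m=(1+o(1))m_*$, and \eqref{eq:round} follows because $Ls\le m_*$. If $m_*>n/2$, let $Q$ be the least prime that is at least $r$, and take $b=\lfloor m_*/(\rho Q)\rfloor$. Then $m\le m_*$ and $m/m_*=1-O(r^2/n)=1-o(1/r)$, which again gives \eqref{eq:round}.

Use $b$ disjoint copies of the design of Lemma~\ref{lem:block} with $T_0=m_0-\lceil s/b\rceil$, and test the other $n-m$ items individually. This saves at least $s$ tests. By \eqref{eq:mstar} we have $s/m_*\le1-\alpha$, so
\[
T_0/m_0=1-s/m_*+o(1/r)\ge\alpha/2
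\]
and the lemma applies. The blocks fail independently, each with probability at most $(1+o(1))m_0pe^{-L(1-s/m_*)}=o(1)$. Multiplying their success probabilities proves the theorem.
\end{proof}

\section{Determining the Constant in the Lower Bound}

The lower bounds of \cite{CGHL,BPS,FM} extract items that are disguised independently, discarding a neighborhood of each one. For a sharp constant we must count almost every item. We do this by studying a smallest counterexample. Minimality shows that almost no item is disguised with unusually high probability. Comparing this with the average over items shows that the tests of a typical item have size about $r$ and barely overlap. Such a design needs about $r^2$ items when $T/n$ is close to $1$, and Janson's inequality applies to it.

We use two correlation inequalities for increasing events $E_i$ in a product space. Harris's inequality \cite{Har} states that $\Pr[\bigcap_iE_i]\ge\prod_i\Pr[E_i]$. Janson's inequality, in the form due to Riordan and Warnke \cite[Thm.~1]{RW}, states that
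\begin{equation}\label{eq:janson}
-\log\Pr[\text{no }E_i\text{ occurs}]\ge\sum_i\Pr[E_i]-\frac12\sum_i\sum_{j\sim i}\Pr[E_i\cap E_j],
\end{equation}
where $j\sim i$ means that $j\ne i$ and that $E_i$ and $E_j$ are dependent.

\subsection{Reducing to a Smallest Counterexample}

Call a set of items \emph{irredundant} if each member lies in a test containing no other member. Thus $\K$ is irredundant if and only if no defective is totally disguised. Subsets of irredundant sets are irredundant. Let $Z(M)$ be the probability that $\K$ is irredundant. For $p\le1/2$ it is optimal to output a smallest set consistent with the results, and such a set is irredundant. So no decoder succeeds with probability more than $Z(M)$.

Fix $\alpha,\epsilon\in(0,1)$, and let $0\le u\le(1-\alpha)L$. Put $\kappa=(1-\epsilon)pe^{u-L}$ and
\begin{equation}\label{eq:F}
F(n,s)=
\begin{cases}
0&\text{if }s\le0,\\
\kappa\bigl(Ls+(1-u)r^2\bigr)&\text{if }s\ge1\text{ and }u\le1,\\
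\kappa\bigl(Ls+(1-u)n\bigr)&\text{if }s\ge1\text{ and }u>1.
\end{cases}
\end{equation}
Our goal is to show that $-\log Z(M)\ge F(n,s)$ for every design with $n$ items and $n-s$ tests. We allow empty and repeated tests, and put no restriction on $n$ or $s$. In this section all implied constants, rates of convergence and smallness requirements on $p$ depend only on $\alpha$ and $\epsilon$.

Suppose the goal fails, and let $M$ be a counterexample with $n+T$ as small as possible. Then $F(n,s)>0$, so $s\ge1$. Write $M\setminus U$ for $M$ with the items of $U$ deleted and all rows kept. The function $F$ is nonincreasing in $n$, and for $x\ge1$ we have $F(n-x,s-x)\ge F(n,s)-\kappa(Lx+r^2)$. So for nonempty $U$, minimality gives
\begin{equation}\label{eq:delete}
-\log Z(M\setminus U)\ge F(n,s)-\kappa(L|U|+r^2).
\end{equation}
Call an item \emph{light} if it is in at most $r^5$ tests, and put $w_i=-\log\Pr[D_i]$.

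\begin{lemma}\label{lem:minimal}
Every test of $M$ has between $2$ and $r^3$ items. All but at most $n/r^2$ items are light, and every light item satisfies $w_i\ge L-u-9\log r$.
\end{lemma}
\begin{proof}
Deleting an empty test, or a singleton test together with its item, decreases neither $Z$ nor $F$. It would therefore give a smaller counterexample.

Suppose a test $t$ has $x>r^3$ items, and let $M'$ be $M$ without the row $t$. If $\K$ is irredundant for $M$ but not for $M'$, then $|\K\cap t|=1$ and $\K\setminus t$ is irredundant for $M\setminus t$. These two events are independent, so
\[
Z(M)\le Z(M')+xpq^{x-1}Z(M\setminus t).
\]
Apply minimality to $M'$, which saves $s+1$ tests, and apply \eqref{eq:delete} to $M\setminus t$. Since $\kappa\le pe^{-\alpha L}$, we get
\[
e^{F(n,s)}Z(M)\le e^{-\kappa L}+xe^{-hx+\kappa(Lx+r^2)}\le e^{-\kappa L}+xe^{-hx/2}.
\]
The last term is $e^{-\Omega(r^2)}$, whereas $1-e^{-\kappa L}\ge\kappa L/2\ge e^{-O(r)}$. So $e^{F(n,s)}Z(M)\le1$, a contradiction. Counting incidences now shows that at most $Tr^3/r^5\le n/r^2$ items are not light.

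Finally let $i$ be light, and let $U$ consist of $i$ and the items that share a test with it. Then $|U|\le r^8$. Whether $i$ is a totally disguised defective depends only on $\K\cap U$, so $Z(M)\le(1-p\Pr[D_i])\,Z(M\setminus U)$. By \eqref{eq:delete} and $-\log Z(M)<F(n,s)$,
\[
p\Pr[D_i]\le\kappa(Lr^8+r^2)\le p\,r^9e^{u-L}.\qedhere
\]
\end{proof}

Put $w=LT/n\le L$. We have $w\le L-u+1$. This is clear if $u\le1$, and it follows from $F(n,s)>0$ if $u>1$. Hence
\begin{equation}\label{eq:floor}
w_i\ge w-10\log r\qquad\text{for every light item }i.
\end{equation}

\subsection{Lower Bounding the Cost of Overlaps}

An item is easier to disguise when its tests overlap. The following strengthening of Harris's inequality measures this effect.

\begin{lemma}\label{lem:overlap}
There is an absolute constant $\gamma_0\in(0,1/10]$ with the following property. Let $A_1,\ldots,A_d$ be sets with $\bigl||A_t|-r\bigr|\le\gamma_0r$, and let $J$ be the set of items in at least two of them. Then
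\[
\Pr[\text{every }A_t\text{ is hit}]\ge\exp\Bigl(\frac{\gamma_0h}{3}\sum_t|A_t\cap J|\Bigr)\prod_t(1-q^{|A_t|}).
\]
\end{lemma}
\begin{proof}
Let $g(z,v)=e^{-4v}\log(1-e^{v-z})$. Then $\partial_vg(\log2,0)=4\log2-1>1.7$. Choose $\gamma_0\le1/10$ so that $\partial_vg\ge1.7$ whenever $|z-\log2|\le\gamma_0$ and $0\le v\le\gamma_0$. The values $z_t=h|A_t|$ and $v_t=\gamma_0h|A_t\cap J|$ lie in this range.

For $j\in J$ take independent Poisson variables $\xi_j$ and $\zeta_j$ with means $\gamma_0h$ and $(1-\gamma_0)h$. Declare $j$ defective if $\xi_j+\zeta_j>0$, which has probability $p$. Given $\xi$, Harris's inequality shows that all the sets are hit with probability at least $\prod_tf_t(\xi)$. Here $f_t=1$ if $\xi_j>0$ for some $j\in A_t\cap J$, and $f_t=1-e^{v_t-z_t}$ otherwise.

Change measure so that the $\xi_j$ are independent Poisson variables with mean $4\gamma_0h$. Under the new measure $\log f_t$ has mean $g(z_t,v_t)\ge g(z_t,0)+1.7v_t$. Since $2|J|\le\sum_t|A_t\cap J|$, the relative entropy of the new measure with respect to the old one is
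\[
|J|\gamma_0h(4\log4-3)\le1.3\sum_tv_t.
\]
Jensen's inequality now gives
\[
\log\mathbb{E}\prod_tf_t\ge\sum_tg(z_t,v_t)-1.3\sum_tv_t\ge\sum_t\log(1-q^{|A_t|})+0.4\sum_tv_t.\qedhere
\]
\end{proof}

\subsection{Lower Bounding the Number of Good Items}

Let $\gamma=\min(\gamma_0,\epsilon/8)$. For a test $t$, let $x_t$ be its number of light items, and give it the weight $a_t=a(\max(x_t,2))$. Call $t$ \emph{regular} if $|x_t-1-r|\le\gamma r$. A regular test has $|a_t/\log2-1|\le2\gamma$, and in particular $1/2\le a_t\le1$. Call a regular test \emph{crowded} if it shares more than $r/4$ light items with another regular test. For a light item $i$ we use the following notation.
\begin{itemize}
\item $W_i=\sum_{t\ni i}a_t$ and $\Delta_i=W_i-w+10\log r$.
\item $\cR_i$ is the set of regular tests containing $i$, and $N_i$ is the number of these that are crowded.
\item $I_i$ is the total weight of the irregular tests containing $i$.
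\item For $t\ni i$, $A_{t,i}$ is the set of light items of $t$ other than $i$.
\item $J_i$ is the set of items in at least two of the sets $A_{t,i}$ with $t\in\cR_i$.
\item $A^\circ_{t,i}=A_{t,i}\setminus J_i$ for $t\in\cR_i$, and $V_i=\sum_{t\in\cR_i}|A_{t,i}\cap J_i|$.
\end{itemize}
A test $t$ has at least $\max(x_t,2)$ items, so $t\setminus\{i\}$ is hit with probability at least $e^{-a_t}$. Apply Lemma~\ref{lem:overlap} to the sets $A_{t,i}$ with $t\in\cR_i$, and Harris's inequality to the other tests of $i$. Together with \eqref{eq:floor}, this gives
\begin{equation}\label{eq:slack}
\Delta_i\ge W_i-w_i\ge\gamma_0hV_i/3\ge0.
\end{equation}
Call a light item $i$ \emph{good} if $\Delta_i+I_i+N_i\le r^{1/4}$ and $x_t\ge2$ for every test $t\ni i$. Let $G$ be the set of good items.

\begin{lemma}\label{lem:good}
We have $|G|=(1-o(1))n$ and $\sum_{i\in G}e^{-W_i}\ge(1-o(1))\,ne^{-w}$.
\end{lemma}
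\begin{proof}
Let $T'$ be the number of irregular tests. Every test has $x_ta_t\le L$. An irregular test has $x_ta_t\le(1-c_\gamma)L$, by Lemma~\ref{lem:L} if $x_t\ge2$, and because $a(2)=\log(1/p)$ otherwise. Also $\sum_{i\text{ light}}W_i=\sum_tx_ta_t$ and $LT=nw$. Since $w\le r$ and at most $n/r^2$ items are not light,
\begin{equation}\label{eq:budget}
\sum_{i\text{ light}}(W_i-w)\le n/r-c_\gamma LT'.
\end{equation}
As $\Delta_i\ge0$, both $\sum_i\Delta_i$ and $LT'$ are $O(n\log r)$. Hence $\sum_iI_i\le LT'=O(n\log r)$, and $\sum_iV_i=O(nr\log r)$ by \eqref{eq:slack}.

Suppose a regular test $t$ shares $y>r/4$ light items with another regular test. For each shared item $i$, the other shared items lie in $A_{t,i}\cap J_i$. So $t$ contributes at least $y(y-1)=\Omega(r^2)$ to $\sum_iV_i$. There are therefore $O(n(\log r)/r)$ crowded tests, each with at most $2r$ light items, and so $\sum_iN_i=O(n\log r)$.

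At most $T'$ light items lie in a test with $x_t=1$. By Markov's inequality, only $O(nr^{-1/4}\log r)$ light items fail to be good. Each of them has $W_i-w\ge-10\log r$, so \eqref{eq:budget} gives $\sum_{i\in G}(W_i-w)\le o(n)$. The second claim follows from Jensen's inequality.
\end{proof}

For a good item, Lemma~\ref{lem:minimal} and \eqref{eq:slack} give
\begin{equation}\label{eq:goodfacts}
L-u-9\log r\le W_i\le L+r^{1/4},\qquad V_i=O(r^{5/4}),\qquad 0.6\,\alpha r\le|\cR_i|\le2r.
\end{equation}
The last estimate uses $L-u\ge\alpha L$, $I_i\le r^{1/4}$ and $1/2\le a_t\le1$.

\begin{lemma}\label{lem:size}
If $u\le1$, then $n\ge(1-4\gamma)r^2$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:good} there is a good item $i$. Its regular tests have total weight $W_i-I_i\ge(1-o(1))r\log2$, so $|\cR_i|\ge(1-o(1))r/(1+2\gamma)$. The sets $A^\circ_{t,i}$ are disjoint. Hence $n\ge|\cR_i|(1-\gamma)r-V_i\ge(1-4\gamma)r^2$.
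\end{proof}

\subsection{Bounding Correlations Between Good Items}

For $i\in G$, let $E_i$ be the event that $i$ is defective, that $A_{t,i}$ is hit for every $t\ni i$, and that the family $(A^\circ_{t,i})_{t\in\cR_i}$ is nearly hit. This event is increasing, and it implies that $\K$ is not irredundant. The third requirement lets us apply Lemma~\ref{lem:pair}.

\begin{lemma}\label{lem:events}
For $i\in G$ and $j\in G\setminus\{i\}$,
\[
\Pr[E_i]\ge(1-o(1))\,pe^{-W_i}\qquad\text{and}\qquad\Pr[E_i\cap E_j]\le e^{-W_i-\Omega(r)}.
\]
\end{lemma}
\begin{proof}
For $t\in\cR_i$, let $\pi_t$ be the conditional probability that $A^\circ_{t,i}$ is missed, given that $A_{t,i}$ is hit. Then $\pi_t\le3p|A_{t,i}\cap J_i|$, so $\sum_t\pi_t=O(r^{1/4})$. For $R\subseteq\cR_i$, consider the event that $A^\circ_{t,i}$ is missed exactly for $t\in R$, and that $A_{t,i}\cap J_i$ is hit for every $t\in R$. The sets $A^\circ_{t,i}$ are disjoint from each other and from $J_i$. By independence, and by Harris's inequality on $J_i$, this event has probability at least
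\[
e^{-(W_i-I_i)}\prod_{t\in R}\pi_t\prod_{t\in\cR_i\setminus R}(1-\pi_t).
\]
Sum over $|R|\le\sqrt r$, and apply Markov's inequality to a sum of independent Bernoulli variables with means $\pi_t$. This shows that the requirements on the regular tests hold with probability at least $(1-O(r^{-1/4}))e^{-(W_i-I_i)}$. Together these requirements form an increasing event. Each irregular test $t\ni i$ has $x_t\ge2$, so $A_{t,i}$ is hit with probability $e^{-a_t}$. Harris's inequality now gives the first bound.

For the second bound, let
\begin{align*}
\cA&=\{A^\circ_{t,i}:t\in\cR_i,\ |A^\circ_{t,i}|\ge r/2\},\\
\cC&=\{A^\circ_{t,j}:t\in\cR_j,\ |A^\circ_{t,j}|\ge r/2,\ t\text{ is not crowded},\ i\notin t\}.
\end{align*}
We check that each family omits only $O(r^{1/4})$ tests of $\cR_i$ or $\cR_j$. A test omitted for its size contributes at least $0.4r$ to $V_i$ or $V_j$, and both of these are $O(r^{5/4})$. At most $r^{1/4}$ tests of $\cR_j$ are crowded. Finally, suppose $\mu$ tests of $\cR_j$ contain $i$. Making $i$ defective, and applying Harris's inequality to the other tests of $j$, gives $e^{-w_j}\ge pe^{-W_j+\mu/2}$. So $\mu\le2\Delta_j+2\log(1/p)=O(r^{1/4})$.

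A set of $\cA$ and a set of $\cC$ come from different regular tests, one of which is not crowded. They therefore share at most $r/4$ items. By \eqref{eq:goodfacts}, Lemma~\ref{lem:pair} applies with $\beta=\alpha/2$. Both families are nearly hit on $E_i\cap E_j$, and $\prod_{A\in\cA}(1-q^{|A|})\le\exp(-W_i+O(r^{1/4}))$. The second bound follows.
\end{proof}

\subsection{Combining Together}

The event $E_i$ depends only on the light items in the tests of $i$. There are at most $r^8$ of these, and the tests of each one contain at most $r^8$ items in total. So at most $r^{16}$ good items $j$ satisfy $j\sim i$. Now \eqref{eq:janson} and Lemmas~\ref{lem:good} and~\ref{lem:events} give
\[
-\log Z(M)\ge\bigl((1-o(1))p-r^{16}e^{-\Omega(r)}\bigr)\sum_{i\in G}e^{-W_i}\ge(1-o(1))\,npe^{-w}.
\]
Since $w=L-Ls/n$ and $e^y\ge e^u(1+y-u)$ for all $y$,
\[
npe^{-w}\ge pe^{u-L}\bigl(Ls+(1-u)n\bigr)\ge\frac{1-4\gamma}{1-\epsilon}\,F(n,s).
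\]
The last step uses Lemma~\ref{lem:size} if $u\le1$, and $F(n,s)>0$ if $u>1$. As $4\gamma\le\epsilon/2$, we get $-\log Z(M)\ge F(n,s)$ for small $p$. This contradicts the choice of $M$, and proves the following.

\begin{theorem}\label{thm:lb}
For all $\alpha,\epsilon\in(0,1)$ there is $p_0>0$ such that the following holds whenever $p\le p_0$ and $0\le u\le(1-\alpha)L$. For every design $M$ with $n$ items and $n-s$ tests, every decoder succeeds with probability at most
\[
Z(M)\le e^{-F(n,s)},
\]
where $F$ is given by \eqref{eq:F}.
\end{theorem}

\section{Locating the Crossover}

\subsection{The I.I.D.\ Prior}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Apply Theorem~\ref{thm:lb} with $u=Ls/m_*\le(1-\alpha)L$. By \eqref{eq:mstar}, we have $m_*=r^2$ if $u<1$, and $m_*=n$ if $u>1$. So for every value of $u$,
\[
F(n,s)=\kappa\bigl(um_*+(1-u)m_*\bigr)=(1-\epsilon)\Lambda.
\]
Since $\epsilon$ is arbitrary, this matches Theorem~\ref{thm:ub}.
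\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:main}]
The function $P^*$ is nondecreasing in $T$. So (a) is the case $s=1$, where $\Lambda=(1+o(1))\delta_0=o(1)$.

Fix a small $\eta>0$. For (b), take $s$ to be the integer nearest to $(1\pm\eta)\frac{\ell}{eC_0}n^{(\log^2 2)/\lambda}$. Both values lie in the second range of \eqref{eq:cases}, and they give $\Lambda\to(1\pm\eta)\ell$. As $e^{-\ell}=1-\delta$, the optimal saving lies between them.

For (c), take $T$ to be the integer nearest to $\frac nL(\log(np/\ell)\pm\eta)$. Here $L=(\log^2 2)(\log n)/\lambda+O(1)$, so $T/n\to\lambda/\log^2 2>0$ and
\[
\frac{Ls}n=\Bigl(\frac{\log^2 2}{\lambda}-1\Bigr)\log n+\log\log n+O(1).
\]
The third range applies, and gives $\Lambda\to e^{\mp\eta}\ell$. So $T^*$ lies between these two values. The last display also gives the saving at $\lambda=\log^2 2$.
\end{proof}

\subsection{The Combinatorial Prior}\label{sec:comb}

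When $k$ is known, $n-1$ individual tests determine $\K$. The crossover question therefore concerns $n-2$ tests.

\begin{theorem}\label{thm:comb}
Fix $\lambda>0$, let $p=\lambda/\log n$, and use the combinatorial prior with $k=\lfloor pn\rfloor$. Parts (b) and (c) of Corollary~\ref{cor:main} remain true. The smallest error probability achievable with $n-2$ tests is $n^{-2(\log^2 2)/\lambda}$, up to factors polynomial in $\log n$.
\end{theorem}
\begin{proof}
Let $p_\pm=(1\pm n^{-1/4})p$. Replacing $p$ by $p_\pm$ changes $r$ and $L$ by $o(1)$, and changes $\Lambda$ by a factor $1+o(1)$. By the Chernoff bound, a uniformly random set of $k+O(1)$ out of $n+O(1)$ items can be coupled to lie between i.i.d.\ sets with parameters $p_-$ and $p_+$, except with probability $n^{-\omega(1)}$.

\emph{Fixed error probability.} Failure of DD is an increasing event. So Theorem~\ref{thm:ub} at $p_+$ gives success probability at least $e^{-(1+o(1))\Lambda}-o(1)$. Conversely, a $k$-set that is not irredundant gives the same results as some $(k-1)$-set. A deterministic decoder is therefore correct on at most $\binom n{k-1}=o(1)\binom nk$ such sets, and randomization does not help. By Theorem~\ref{thm:lb} at $p_-$, the fraction of $k$-sets that are irredundant is at most $e^{-(1-o(1))\Lambda}+o(1)$. The proofs of (b) and (c) now apply unchanged.

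\emph{Lower bound for $n-2$ tests.} Aldridge \cite[proof of Thm.~1]{Ald} shows that, under the i.i.d.\ prior, a design with fewer tests than items has an item that is totally disguised with probability at least $e^{-L}$. Working at $p_-$, choose such an item $j$ for $M$, and such an item $i$ for $M\setminus\{j\}$. Let $H$ be the event that every test containing exactly one of $i,j$ contains a defective outside $\{i,j\}$. By Harris's inequality, $H$ has probability at least $e^{-2L-o(1)}$ at $p_-$. It is increasing, and it depends only on the other $n-2$ items.

Under the combinatorial prior, exactly one of $i,j$ is defective with probability $(2+o(1))p$. The other $k-1$ defectives are then uniformly distributed. If they satisfy $H$, exchanging $i$ and $j$ changes no result. So every decoder errs with probability at least $(1-o(1))pe^{-2L}$.

\emph{Upper bound for $n-2$ tests.} By a theorem of Erd\H{o}s and Sachs \cite{ES}, there is a $\rho$-regular graph of girth at least $10$ on $\rho^{O(1)}$ vertices. Regard its bipartite double cover as a design with equally many items and tests. Delete two tests, and test all remaining items individually. Output any $k$-set consistent with the results.

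An error requires a consistent $k$-set $\K'\ne\K$, and $\K'$ can differ from $\K$ only on pooled items. Every member of $\K'\setminus\K$ is totally disguised. If there is only one such member $j$, then the member of $\K\setminus\K'$ has another defective in each of its tests that avoids $j$. In either case there are two pooled items, each of which has another defective in all but at most one of its tests. This is an increasing event.

For any two pooled items $j,j'$, we can discard at most one test of each so that the remaining sets $t\setminus\{j\}$ for $t\ni j$, and $t'\setminus\{j'\}$ for $t'\ni j'$, are all disjoint. Indeed, if $j$ and $j'$ share a test, discard it; any remaining intersection would give a cycle of length at most $6$. Otherwise at most one path of length $4$ joins them, and we discard its two tests. A union bound at $p_+$ now bounds the error probability by
\[
r^{O(1)}\bigl(1-(1-p_+)^{\rho-1}\bigr)^{2\rho-8}+n^{-\omega(1)}=r^{O(1)}e^{-2L}.
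\]
Since $r=\Theta(\log n)$ and $e^{-L}=\Theta(n^{-(\log^2 2)/\lambda})$, the theorem follows.
\end{proof}

\section{Conclusion and Discussion}

For $p\to0$ and $np^3\to\infty$, we have shown that all $n$ tests are needed exactly when the permitted error probability is below a threshold equal to
\[
(1+o(1))\,\frac{C_0}{p}\,e^{-(\log^2 2)/p}.
\]
Above this threshold, Theorem~\ref{thm:main} gives the tradeoff between the error probability and the saving. For $p=\lambda/\log n$ and a fixed error probability, pooling helps for every $\lambda$. What changes at $\lambda=\log^2 2$ is the size of the saving, which passes from linear in $n$ to order $n^{(\log^2 2)/\lambda}$.

The lower bound also says something about constant $p$. Since $Z(M)$ is nonincreasing in $p$, Theorem~\ref{thm:lb} with $u=1$ shows that for each $p\in(0,1/2]$ there is $c(p)>0$ with $P^*(n,n-s,p)\le e^{-c(p)s}$ for all $n\ge s\ge1$. So at any fixed error probability below $1$, only a bounded number of tests can be saved, where \cite{BPS} gives $o(n)$.

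Two questions remain open. We have determined the best value of $c(p)$ only asymptotically as $p\to0$. Under the combinatorial prior, we have determined the crossover only up to powers of $\log n$.

\begin{thebibliography}{99}

\bibitem{FM}
L.~Flodin and A.~Mazumdar, ``Probabilistic group testing with a linear number of tests,'' arXiv:2106.06878, 2021.

\bibitem{BPS}
W.~H. Bay, E.~Price, and J.~Scarlett, ``Optimal non-adaptive probabilistic group testing in general sparsity regimes,'' \emph{Information and Inference}, vol.~11, 2022; arXiv:2006.01325.

\bibitem{CGHL}
A.~Coja-Oghlan, O.~Gebhard, M.~Hahn-Klimroth, and P.~Loick, ``Optimal group testing,'' in \emph{Conference on Learning Theory}, 2020, pp. 1374--1388.

\bibitem{Ald}
M.~Aldridge, ``Individual testing is optimal for nonadaptive group testing in the linear regime,'' \emph{IEEE Transactions on Information Theory}, vol.~65, no.~4, pp. 2058--2061, 2019.

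\bibitem{AJM}
A.~Agarwal, S.~Jaggi, and A.~Mazumdar, ``Novel impossibility results for group-testing,'' in \emph{IEEE International Symposium on Information Theory}, 2018, pp. 2579--2583.

\bibitem{HL}
X.~Huang and H.~Liu, ``The asymptotic Erd\H{o}s--Frankl--F\"uredi cover-free conjecture,'' arXiv:2610.22021, 2026.

\bibitem{MT}
M.~M\'ezard and C.~Toninelli, ``Group testing with random pools: Optimal two-stage algorithms,'' \emph{IEEE Transactions on Information Theory}, vol.~57, 2011; arXiv:0706.3104.

\bibitem{KS}
W.~H. Kautz and R.~C. Singleton, ``Nonrandom binary superimposed codes,'' \emph{IEEE Transactions on Information Theory}, vol.~10, no.~4, pp. 363--377, 1964.

\bibitem{ABJ}
M.~Aldridge, L.~Baldassini, and O.~Johnson, ``Group testing algorithms: Bounds and simulations,'' \emph{IEEE Transactions on Information Theory}, vol.~60, no.~6, pp. 3671--3687, 2014.

\bibitem{DR}
D.~Dubhashi and D.~Ranjan, ``Balls and bins: A study in negative dependence,'' \emph{Random Structures \& Algorithms}, vol.~13, no.~2, pp. 99--124, 1998.

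\bibitem{Har}
T.~E. Harris, ``A lower bound for the critical probability in a certain percolation process,'' \emph{Proceedings of the Cambridge Philosophical Society}, vol.~56, pp. 13--20, 1960.

\bibitem{RW}
O.~Riordan and L.~Warnke, ``The Janson inequalities for general up-sets,'' \emph{Random Structures \& Algorithms}, vol.~46, 2015; arXiv:1203.1024.

\bibitem{ES}
P.~Erd\H{o}s and H.~Sachs, ``Regul\"are Graphen gegebener Taillenweite mit minimaler Knotenzahl,'' \emph{Wiss. Z. Martin-Luther-Univ. Halle-Wittenberg Math.-Natur. Reihe}, vol.~12, pp. 251--257, 1963.

\end{thebibliography}
\end{document}
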